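# Exact 1-Norm Approximation via Polylogarithmically Many Linear Solves for Low-Leverage Matrices with Symmetric Noise and Perturbed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $m$ function values by $n$ basis functions in the 1-norm is a linear program, for which general Newton-type methods are guaranteed to succeed after about $\sqrt n$ linear solves. We show that $O(\log^{5/2}m)$ linear solves give the exact solution, with probability $1-O(1/m)$, in a model whose matrix is not random. The matrix can be any matrix of full column rank whose largest leverage score $\tau$ is at most a small constant times $1/\log^2m$. The function values are a combination of its columns plus independent symmetric noise with exponential tails and a bounded density that is smooth and positive near zero. The weights of the error terms receive Gaussian perturbations of size between constant multiples of $\tau^{1/4}$ and $1/\sqrt{\log m}$. The method follows the minimizers of an unconstrained convex differentiable function and extracts a vertex solution at a finite parameter value. We apply it to kernel approximation and to random circulation problems on graphs with small effective resistances.

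## 1. Introduction

An attractive way to solve a 1-norm problem is to minimize a differentiable convex function by a Newton-type method and then read off an exact solution. Madsen and Nielsen (1993) did this for 1-norm estimation. Mangasarian (2006) did it for general linear programs, 1-norm support vector machines and 1-norm kernel approximation, and reported a few dozen iterations on real data. His theory establishes exactness at a finite parameter value but does not bound the number of iterations. The question addressed here is whether an exact solution can provably be had for the price of a few least squares problems. Since kernel matrices are highly structured, we look for an answer that does not rely on random matrix entries.

Known bounds are polynomial in the dimensions. For arbitrary data, Lee and Sidford (2014) need about $\sqrt n$ linear solves, up to logarithmic factors. Bounds of order $\sqrt m$ times a logarithm hold for a Gaussian model (Anstreicher et al., 1999) and when all entries of the data are perturbed (Dunagan et al., 2011). Mizuno et al. (1993) anticipate far fewer iterations, but under a heuristic assumption of fresh randomness at each step. For a fixed matrix with randomly oriented inequalities, Dedieu et al. (2005) bound the average curvature of the central path linearly in the dimension. Portnoy and Koenker (1997) use noise in the function values to discard most rows of a 1-norm problem, and pass the rest to an interior point method. For random costs over 0/1 polytopes, Friedlander (2026) bounds the perturbations that preserve an exact solution. We know of no polylogarithmic bound on the number of linear solves for a class of matrices as broad as the one treated here.

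Section 2 states the model, the algorithm and the main theorem. For every low-leverage matrix, with symmetric noise and slightly perturbed weights, the exact solution is found with $O(\log^{5/2}m)$ linear solves. Section 3 contains the central idea. The relative velocity of each residual along the path of minimizers is a linear combination of the residual signs, with coefficients determined by the residual magnitudes and the weights. We prove that, given these quantities, the signs cancel as well as independent signs would. This replaces the usual square root of the dimension by $\sqrt{\log m}$. Section 4 completes the proof of the theorem, Section 5 gives two applications, and Section 6 describes what remains open.

Our notation is as follows. A prime denotes transposition, $A_i$ is row $i$ of $A$, $A_S$ consists of the rows indexed by $S$, $e$ is a vector of ones and $I$ is the identity. The 2-norm and the induced matrix norm are written $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The **leverage** of $A\in R^{m\times n}$ of rank $n$ is
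$$\tau:=\max_i A_i(A'A)^{-1}A_i'\ \ge\ n/m .$$
We use three published inequalities.

* **Matrix Chernoff** (Tropp, 2012). Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le\tau$ and $\alpha I\preceq \mathbb E\sum X_i\preceq\beta I$. Then $\frac\alpha2I\preceq\sum X_i\preceq2\beta I$, except with probability $2n\exp(-\alpha/(8\tau))$.
* **Bernstein** (Vershynin, 2018). If the $\xi_i$ are independent and centered, with $\mathbb E\exp(|\xi_i|/\kappa)\le2$, then $\mathbb P(|x'\xi|>t)\le2\exp(-c\min\{t^2/\|x\|^2,\,t/\|x\|_\infty\})$, where $c>0$ depends only on $\kappa$.
* **Brascamp and Lieb (1976).** For a density proportional to $\exp(-U)$ on a convex open set, with $\nabla^2U\succ0$, we have $\mathrm{Var}\,F\le\mathbb E[\nabla F'(\nabla^2U)^{-1}\nabla F]$.

## 2. 1-Norm Approximation as a Sequence of Unconstrained Minimization Problems

Let $A\in R^{m\times n}$ be a fixed matrix of rank $n$, with $m\ge3$. We consider the weighted approximation problem
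$$\min_{v\in R^n}\ \sum_{i=1}^m w_i\,|b_i-A_iv|, \tag{1}$$
and its dual linear program
$$\max_{u\in R^m}\ b'u\quad\text{s.t.}\quad A'u=0,\ \ -w\le u\le w. \tag{2}$$
Fix $\kappa\ge1$. Our assumptions are the following.

**(A1) Noise.** We have $b=Av^0+\xi$ for some unknown $v^0$. The $\xi_i$ are independent, satisfy $\mathbb E\exp(|\xi_i|/\kappa)\le2$, and have even densities $p_i\le\kappa$ with $p_i(0)\ge1/\kappa$. On $[-1/\kappa,1/\kappa]$, each $p_i$ is twice continuously differentiable with $|p_i''|\le\kappa$.

**(A2) Weights.** We have $w_i=1+\theta g_i$, where $\theta>0$ and the $g_i$ are standard normal, independent of each other and of $\xi$.

**(A3) Sizes.** For a small constant $c_0$, we have $\tau\le c_0\theta^4$ and $\theta^2\log m\le c_0$.

Gaussian, logistic and uniform noise satisfy (A1), and the noise may differ from row to row. A suitable $\theta$ exists whenever $\tau\le c_0^3/\log^2m$, so $n$ can be of order $m/\log^2m$. If $\tau$ is polynomially small, the perturbation of the weights can be polynomially small too.

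We smooth the absolute value on a band $[-\ell,\ell]$. For $0<\mu\le\ell$, define
$$d_\mu(r):=\mu+\min\{|r|,\ell\},\qquad
\psi_\mu(r):=\begin{cases}\dfrac{(\mu+\ell)\,r}{\ell\,(\mu+|r|)},&|r|\le\ell,\\[2mm] \mathrm{sign}(r),&|r|>\ell,\end{cases} \tag{3}$$
and
$$f_\mu(v):=\sum_{i=1}^m w_i\int_0^{b_i-A_iv}\psi_\mu(r)\,dr. \tag{4}$$
For positive weights, $f_\mu$ is convex with a Lipschitz continuous gradient. Inside the band,
$$\frac{\partial\psi_\mu}{\partial r}=\frac{\mu(\mu+\ell)}{\ell\,d_\mu(r)^2},\qquad
\mu\frac{\partial\psi_\mu}{\partial\mu}=-\frac{\mu\,r\,(\ell-|r|)}{\ell\,d_\mu(r)^2},\qquad
1-|\psi_\mu(r)|=\frac{\mu(\ell-|r|)}{\ell\,d_\mu(r)}. \tag{5}$$
This smoothing differs from the piecewise-quadratic penalty of Mangasarian (2006). Within the band, its curvature decays like that of a logarithmic barrier.

At each value of $\mu$, the algorithm freezes an approximate generalized Hessian and extends each term quadratically outside a trust interval. The extension device comes from network flow algorithms (Axiotis et al., 2020; Kathuria et al., 2020).

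**Algorithm 1 Generalized Newton Continuation for (1)** *Given parameters $\ell$ and $C_0$, start with $v=(A'A)^{-1}A'b$ and $\mu=\ell$.*

*(I) Set $\bar r=b-Av$ and $\bar d_i=d_\mu(\bar r_i)$. Let $\omega_i=\mu(\mu+\ell)/(\ell\bar d_i^2)$ if $|\bar r_i|\le2\ell$, and $\omega_i=0$ otherwise. Let $[r]_i$ be the projection of $r$ onto $[\bar r_i-\bar d_i/4,\ \bar r_i+\bar d_i/4]$. Define*
$$H:=\sum_i w_i\omega_iA_i'A_i,\qquad \tilde\psi_i(r):=\psi_\mu([r]_i)+\omega_i\,(r-[r]_i).$$

*(II) Perform the following update $\lceil C_0\log m\rceil$ times:*
$$v\ \leftarrow\ v+\tfrac12H^{-1}\sum_i w_i\,\tilde\psi_i(b_i-A_iv)\,A_i'. \tag{6}$$

*(III) If $\mu>m^{-9}$, multiply $\mu$ by $\exp(-1/(C_0\sqrt{\log m}))$ and go to (I).*

*(IV) Let $B$ index the $n$ smallest of the numbers $|b_i-A_iv|$. Solve $A_Bv^*=b_B$. Set $u_i^*=w_i\,\mathrm{sign}(b_i-A_iv^*)$ for $i\notin B$, and solve $A'u^*=0$ for $u_B^*$. If $|u_i^*|\le w_i$ for all $i$, return $(v^*,u^*)$.*

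The algorithm reports failure if a matrix is singular or the last test fails. By complementary slackness, any pair that it returns solves (1) and (2). Arithmetic is taken to be exact.

**Theorem 2 Exact Solution in Polylogarithmically Many Linear Solves** *For every $\kappa\ge1$ there are positive constants $\ell,c_0,C_0,C$ with the following property. Under (A1)–(A3), with probability at least $1-C/m$, problem (1) has a unique solution and Algorithm 1 returns it together with a solution of (2). The algorithm solves at most $C\log^{5/2}m$ linear systems of order $n$, which involve at most $C\log^{3/2}m$ different matrices.*

The residuals generated by the algorithm are unchanged by an invertible affine change of the variable $v$. In the proofs we therefore assume
$$v^0=0,\qquad A'A=I,\qquad \|A_i\|^2\le\tau .$$
The constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\kappa$. We first choose $\ell\le1/(64\kappa)$ sufficiently small, then $c_0$ sufficiently small and $C_0$ sufficiently large. Note that (A3) implies $m\ge c_0^{-3}$, $\tau\log m\le c_0^3$ and $\theta\ge m^{-1/4}$.

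## 3. Cancellation Among the Signs of the Residuals

The optimality condition for (4) couples the residual signs through a positive semidefinite matrix of large norm. The first proposition shows that such a coupling is harmless if its rows are short. Its proof uses the Bochner method for spin systems (Boudou et al., 2006).

**Proposition 3 Covariance of Coupled Signs** *There is an absolute constant $\eta_0\in(0,1/4)$ with the following property. Let $J\succeq0$ be symmetric, with $\|J_i\|\le\eta\le\eta_0$ for every row. Let $h\in R^m$ be arbitrary, and let $\sigma\in\{\pm1\}^m$ have probability proportional to $\exp(h'\sigma-\frac12\sigma'J\sigma)$. Then*
$$\mathrm{Cov}(\sigma)\preceq\big((1-2\eta)I+J\big)^{-1}. \tag{7}$$

**Proof** Constants in this proof are absolute. Let $\bar\sigma_i$ and $\chi_i\le1$ be the conditional mean and variance of $\sigma_i$ given the other signs. For a function $F$ of the signs, set
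$$\partial_iF:=\tfrac12\big(F|_{\sigma_i=1}-F|_{\sigma_i=-1}\big),\qquad P_iF:=(\sigma_i-\bar\sigma_i)\,\partial_iF,\qquad y_i:=\chi_i\,\partial_iF .$$
The operator $P_i$ subtracts a conditional expectation, so it is an orthogonal projection. Put $E_i:=\mathbb E(P_iF)^2=\mathbb E[\chi_i(\partial_iF)^2]\ge\mathbb Ey_i^2$. We claim that for $i\ne j$,
$$\mathbb E[P_iF\,P_jF]\ \ge\ J_{ij}\,\mathbb E[y_iy_j]-CJ_{ij}^2\,(E_i+E_j). \tag{8}$$

Take $i=1$, $j=2$ and $t=J_{12}$. It suffices to prove (8) conditionally on all other signs. Let $\pi$ be the conditional law of $\sigma=(\sigma_1,\sigma_2)$, and let $\sigma^k$ denote $\sigma$ with sign $k$ reversed. For a constant $\varpi>0$,
$$\pi(\sigma^1)\pi(\sigma^2)=\frac{\varpi}{16}\exp(2t\sigma_1\sigma_2)=\pi(\sigma)\pi(-\sigma)\exp(4t\sigma_1\sigma_2).$$
Hence the product of the two marginal probabilities at $\sigma$ equals $\pi(\sigma)R(\sigma)$, where
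$$R(\sigma):=1+\pi(-\sigma)\big(\exp(4t\sigma_1\sigma_2)-1\big).$$
Using $\sigma_1-\bar\sigma_1=2\sigma_1\,\pi(-\sigma_1\mid\sigma_2)$ and its counterpart for $\sigma_2$, we obtain
$$\pi(\sigma)(\sigma_1-\bar\sigma_1)(\sigma_2-\bar\sigma_2)=\frac{\varpi\sigma_1\sigma_2\exp(2t\sigma_1\sigma_2)}{4R(\sigma)}
=\varpi\Big(\frac{\sigma_1\sigma_2}4+t\big(\tfrac12-\pi(-\sigma)\big)+O(t^2)\Big), \tag{9}$$
and likewise $\chi_1\chi_2=\varpi\exp(2t\sigma_1\sigma_2)/R(\sigma)^2=\varpi(1+O(|t|))$.

Let $\Delta=\partial_1\partial_2F$, and let $M$ be the largest value of $|\partial_1F|$ or $|\partial_2F|$ over the four states. Multiply (9) by $\partial_1F\,\partial_2F$ and sum over the states. The first term gives $\varpi\Delta^2$. In the second term, the coefficients $\frac12-\pi(-\sigma)$ are bounded and sum to one, while $\partial_1F\,\partial_2F$ varies by at most $4|\Delta|M$. Therefore
$$\mathbb E[P_1F\,P_2F]=\varpi\Delta^2+t\,\mathbb E[y_1y_2]+\varpi\,O\big(|t\Delta|M+t^2M^2\big)\ \ge\ t\,\mathbb E[y_1y_2]+\varpi\big(\tfrac12\Delta^2-Ct^2M^2\big).$$
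We also have $M^2\le2\,\mathbb E[(\partial_1F)^2+(\partial_2F)^2]+8\Delta^2$ and $\varpi\le2\min\{\chi_1,\chi_2\}$. For small $\eta_0$ this proves (8).

Now sum (8) over all pairs, and use $\sum_jJ_{ij}^2\le\eta^2$ and $J_{ii}\le\eta$. With $W:=(1-2\eta)I+J$,
$$\mathbb E\Big(\sum_iP_iF\Big)^2\ge(1-C\eta^2)\sum_iE_i+\sum_{i\ne j}J_{ij}\,\mathbb E[y_iy_j]\ \ge\ \mathbb E[y'Wy].$$
The operator $\sum_iP_i$ is self-adjoint, and its kernel consists of the constants. Given $\alpha\in R^m$, we can thus choose $F$ with $\sum_iP_iF=\alpha'\sigma-\mathbb E\,\alpha'\sigma$. Then
$$\mathrm{Var}(\alpha'\sigma)=\sum_i\mathbb E[P_i(\alpha'\sigma)\,P_iF]=\mathbb E[\alpha'y]\le(\alpha'W^{-1}\alpha)^{1/2}\,\mathrm{Var}(\alpha'\sigma)^{1/2},$$
which is (7). □

To apply this result, let $\mathcal G$ be the event that
$$\tfrac12\le w_i\le\tfrac32\ \text{ for all } i,\qquad \|AA'\xi\|_\infty\le\frac\ell8,\qquad
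\sum_{|\xi_i|\le\ell/4}A_i'A_i\succeq\frac{\ell}{8\kappa}I,\qquad \sum_{|\xi_i|\le4\ell}A_i'A_i\preceq16\kappa\ell I. \tag{10}$$
The rows of $AA'$ have norm at most $\sqrt\tau$ and entries at most $\tau$ in magnitude. Also $p_i\ge1/(2\kappa)$ on $[-2\ell,2\ell]$. The Gaussian tail bound and the Bernstein and matrix Chernoff inequalities therefore give $\mathbb P(\mathcal G)\ge1-1/m$.

For the analysis only, we add a quadratic term and restrict attention to a neighborhood of the true coefficients:
$$f_{\mu,\lambda}(v):=f_\mu(v)+\tfrac\lambda2\|v\|^2,\qquad \mathcal V:=\{v:\|Av\|_\infty<\ell/4\}.$$
At a point $v$, write
$$r=\xi-Av,\qquad \sigma_i=\mathrm{sign}(r_i),\qquad d_i=d_\mu(r_i),\qquad S=\{i:|r_i|\le\ell\}.$$
On $\mathcal G$, every $v\in\mathcal V$ satisfies
$$\frac\ell{8\kappa}I\preceq A_S'A_S\preceq16\kappa\ell I\preceq\tfrac14I. \tag{11}$$
Define
$$\dot v:=-H_0^{-1}\sum_{i\in S}\frac{w_i|r_i|(\ell-|r_i|)}{d_i^2(\mu+\ell)}\,\sigma_iA_i',\qquad H_0:=\sum_{i\in S}\frac{w_i}{d_i^2}A_i'A_i. \tag{12}$$
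Suppose that $v$ is a stationary point of $f_\mu$ satisfying (11), and that no $|r_i|$ equals $\ell$. By (5) and the implicit function theorem, $\dot v$ is then the derivative of that point with respect to $\log\mu$.

**Proposition 4 Location and Velocity of a Minimizer** *Assume (A1)–(A3), and fix $0<\mu\le\ell$ and $\lambda\ge0$. There is a constant $C_1$, depending only on $\kappa$, for which the following event has probability at most $m^{-30}$: $\mathcal G$ holds, and $f_{\mu,\lambda}$ has a stationary point $v\in\mathcal V$ that violates, for some $k$, one of*
$$|r_k|\ne\ell,\qquad |A_kv|\le\ell/16,\qquad |A_k\dot v|\le C_1\sqrt{\log m}\;d_k . \tag{13}$$

**Proof** We compute the joint law of a stationary point and its signs, show that it is subgaussian, and then deduce (13).

*The law of a stationary point.* Consider the stationary points $v\in\mathcal V$ whose set $S$ satisfies (11) and has $w_i\in[\frac12,\frac32]$ for $i\in S$. Let $\mathcal M$ be the measure that assigns to each property the expected number of such points having it. No restriction is imposed on the weights outside $S$. We find the density of $\mathcal M$ by the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009).

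Fix $S$, the signs outside $S$, the vector $\xi$ and the weights $w_S$. The vector
$$z:=\theta\sum_{i\notin S}\sigma_ig_iA_i'$$
is centered normal with covariance $G:=\theta^2(I-A_S'A_S)$, and $\frac12\theta^2I\preceq G\preceq I$. Let $D$ be diagonal, with $D_{ii}=w_i\psi_\mu(|r_i|)$ for $i\in S$ and $D_{ii}=1$ otherwise. Stationarity of $v$ is the equation
$$z=\lambda v-A'D\sigma. \tag{14}$$
The points $v$ with the prescribed $S$ and outside signs form a convex set. On that set, the right side of (14) is the Lipschitz gradient of a strongly convex function of $v$. It is therefore injective, and its Jacobian determinant is
$$\det\Big(\lambda I+\frac{\mu(\mu+\ell)}{\ell}H_0\Big).$$
It also maps null sets to null sets, so points with some $|r_i|\in\{0,\ell\}$ have $\mathcal M$-measure zero.

Substitute $v$ for $z$, then substitute $r_i$ for $\xi_i$, and integrate out the magnitudes $|r_i|$ for $i\notin S$. The determinant depends only on
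$$\mathcal F:=(S,\ |r_S|,\ w_S).$$
Since each $p_i$ is even, the conditional law of $(v,\sigma)\in\mathcal V\times\{\pm1\}^m$ given $\mathcal F$ has density proportional to $\exp(-\mathcal E)$, where
$$\mathcal E(v,\sigma):=\tfrac12\|G^{-1/2}(\lambda v-A'D\sigma)\|^2-\sum_{i=1}^mq_i(\sigma_iA_iv), \tag{15}$$
$$q_i(t):=\log p_i(|r_i|+t)\ \ (i\in S),\qquad q_i(t):=\log\mathbb P(\xi_i>\ell+t)\ \ (i\notin S).$$
The matrices $D$ and $G$ are determined by $\mathcal F$. On $[-2\ell,2\ell]$ we have $p_i'=O(\ell)$. Thus, for $|t|\le\ell/4$,
$$\begin{aligned}
&q_i'(t)=-2p_i(0)+O(\ell),&&q_i''(t)=-4p_i(0)^2+O(\ell)&&(i\notin S),\\
&q_i'(t)=O(\ell),&&q_i''(t)=O(1)&&(i\in S).
\end{aligned} \tag{16}$$

*Subgaussian tails.* Work under the law (15), and regard $z$ as the linear function (14) of $(v,\sigma)$. Consider a linear form
$$\Lambda=\alpha'\sigma+\beta'v+\gamma'G^{-1/2}z,\qquad \|\alpha\|^2+\|\beta\|^2+\|\gamma\|^2\le1 .$$
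We claim that
$$\mathbb E\exp(s\Lambda)\le\exp(Cs^2)\quad\text{for all real } s. \tag{17}$$
The law is invariant under $(v,\sigma)\mapsto(-v,-\sigma)$, so $\mathbb E\Lambda=0$. The second derivative of $\log\mathbb E\exp(s\Lambda)$ is a variance under a tilted law. It therefore suffices to prove $\mathrm{Var}\,\Lambda\le C$ after an arbitrary linear function of $(v,\sigma)$ has been added to $\mathcal E$.

Given $v$, the signs have a law of the form in Proposition 3, with $J=DAG^{-1}A'D$. Its rows satisfy
$$\|J_i\|\le5\sqrt\tau/\theta^2\le\eta:=5\sqrt{c_0}.$$
Hence $\Sigma:=\mathrm{Cov}(\sigma\mid v)$, which is positive definite, satisfies $\Sigma^{-1}\succeq(1-2\eta)I+J$.

Put $k_i:=\frac12\big(q_i'(A_iv)+q_i'(-A_iv)\big)$, and define
$$X:=\mathrm{diag}(k)A+\lambda DAG^{-1},\qquad N:=\mathbb E[\nabla_v^2\mathcal E\mid v],\qquad
Q:=\begin{pmatrix}N&-X'\\-X&\Sigma^{-1}\end{pmatrix}.$$
On the cube, $\nabla_v\mathcal E$ equals $-X'\sigma$ plus a function of $v$ alone. If $\exp(-U)$ is the marginal density of $v$, it follows that
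$$\nabla^2U=N-X'\Sigma X,\qquad \nabla_v\,\mathbb E[a'\sigma\mid v]=X'\Sigma a\quad\text{for every } a\in R^m. \tag{18}$$

We bound $Q$ from below. Take $\delta\in R^n$ and $y\in R^m$, and set $x=\mathrm{diag}(k)A\delta$ and $\zeta=\lambda\delta-A'Dy$. By (16), together with (11) for the rows in $S$,
$$-\sum_iq_i''(\sigma_iA_iv)\,(A_i\delta)^2\ge\|x\|^2-C\ell\|\delta\|^2 .$$
The quadratic form of $Q$ therefore satisfies
$$Q[\delta,y]\ \ge\ \|y-x\|^2+\|G^{-1/2}\zeta\|^2-2\eta\|y\|^2-C\ell\|\delta\|^2. \tag{19}$$
For small $\ell$, (11) and (16) also give $-\delta'A'Dx\ge\|\delta\|^2/(2\kappa)$. Since $\lambda\ge0$,
$$\frac{\|\delta\|}{2\kappa}\le\|\lambda\delta-A'Dx\|\le\|G^{-1/2}\zeta\|+\tfrac32\|y-x\|,\qquad \|y\|\le\|y-x\|+C\|\delta\| .$$
The constants here do not depend on $\ell$ or $c_0$. When these two are small, the positive terms in (19) absorb the negative ones, and
$$Q[\delta,y]\ \ge\ c\,\big(\|\delta\|^2+\|y\|^2+\|G^{-1/2}\zeta\|^2\big). \tag{20}$$
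In particular, the Schur complement $\nabla^2U$ is positive definite.

Write $\Lambda=a_1'v+a_2'\sigma$ and $a=(a_1,a_2)$. Decompose its variance by conditioning on $v$, and apply the Brascamp–Lieb inequality to the conditional mean. By (18),
$$\mathrm{Var}\,\Lambda\le\mathbb E\Big[a_2'\Sigma a_2+(a_1+X'\Sigma a_2)'(N-X'\Sigma X)^{-1}(a_1+X'\Sigma a_2)\Big]=\mathbb E[a'Q^{-1}a].$$
By (20), $\Lambda(\delta,y)^2\le C\,Q[\delta,y]$ for all $(\delta,y)$, which means that $a'Q^{-1}a\le C$. This proves (17).

*The total mass of $\mathcal M$.* Given $\mathcal F$, $v$ and $\sigma$, the variables $g_i$, $i\notin S$, are standard normals conditioned on the value of $z$. Each has variance at most one and mean $\sigma_i\theta A_iG^{-1}z$, and $\|\theta G^{-1/2}A_i'\|\le2\sqrt\tau$. By (17) and (A3), all weights lie in $[\frac12,\frac32]$ with probability at least $\frac12$ given $\mathcal F$. When they do, $f_{\mu,\lambda}$ is convex and has a positive definite Hessian at the stationary point, which is then unique. This part of $\mathcal M$ thus has mass at most one, so $\mathcal M$ has total mass at most two.

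*Proof of (13).* By (17), $|A_kv|\le C\sqrt{\tau\log m}\le\ell/16$, except with conditional probability $m^{-32}$. By (12), $A_k\dot v/d_k=\alpha'\sigma$, where $\alpha$ is determined by $\mathcal F$ and
$$\|\alpha\|^2\le\sum_{i\in S}\frac{w_i^2\,(A_kH_0^{-1}A_i')^2}{d_k^2d_i^2}\le\frac32\,\frac{A_kH_0^{-1}A_k'}{d_k^2}.$$
If $k\in S$, this is at most $3$, because $H_0\succeq w_kA_k'A_k/d_k^2$. If $k\notin S$, then $d_k\ge d_i$ for all $i$, and (11) gives the bound $24\kappa\tau/\ell\le3$. By (17), the last inequality in (13) holds for a suitable $C_1$, except with conditional probability $m^{-32}$.

The event in the proposition has probability at most the $\mathcal M$-measure of the violating points, which is at most $2\cdot2m\cdot m^{-32}\le m^{-30}$. □

Proposition 4 concerns a single parameter value. The next section extends it to the whole path.

## 4. Exact Solution at a Finite Parameter Value

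We first show that successive minimizers are close in every residual.

**Proposition 5 Slow Motion of the Residuals** *Under (A1)–(A3), the following holds with probability at least $1-2/m$. The event $\mathcal G$ occurs, and for every $\mu\in[m^{-10},\ell]$ the function $f_\mu$ has a unique minimizer $v(\mu)$, with $\|Av(\mu)\|_\infty\le\ell/8$. If $\bar\mu>\mu$ are successive parameter values of Algorithm 1, the residuals $r(\mu)=b-Av(\mu)$ satisfy*
$$|r_i(\mu)-r_i(\bar\mu)|\le\tfrac1{50}\,d_\mu(r_i(\mu)),\qquad i=1,\dots,m. \tag{21}$$

**Proof** Move the parameters along two legs. First decrease $\lambda$ from $m$ to $0$, with $\mu=\ell$. Then decrease $\log\mu$ to $\log m^{-10}$, with $\lambda=0$. At unit speed this takes time at most $2m$.

Call a time exceptional if the event in Proposition 4 occurs at its parameters. By Fubini's theorem and Markov's inequality, the exceptional times have total length at most $m^{-26}$, except with probability $1/m$. Assume this and $\mathcal G$.

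On the closure of $\mathcal V$, the rows with $|\xi_i|\le\ell/4$ lie inside the band. By (5) and (10), $f_{\mu,\lambda}$ is strongly convex there, with modulus at least $\mu/(32\kappa\ell)\ge m^{-10}$. The time derivative of its gradient has norm at most $\sqrt m$. Its minimizer over the closure of $\mathcal V$ is therefore Lipschitz in time, with constant $m^{11}$.

At $\lambda=m$, the unconstrained minimizer has norm at most $2/\sqrt m\le\ell/16$. As long as the constrained minimizer stays in $\mathcal V$ it is stationary, so $\|Av\|_\infty\le\ell/16$ at all nonexceptional times. During the exceptional times it moves a total distance of at most $m^{-15}$. Thus $\|Av\|_\infty$ never reaches $\ell/8$, and the constrained minimizer is always the unique global minimizer.

Between $\bar\mu$ and $\mu$, use (13) at nonexceptional times and the Lipschitz bound at the others. Since $d_i\ge m^{-10}$,
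$$\int\frac{|dr_i|}{d_i}\le\frac{C_1}{C_0}+m^{-26}\,m^{21}\le\frac1{100}.$$
Over this interval $\log d_i$ changes by at most $1/100+1/C_0$, so $d_i$ changes by less than a factor of two. This gives (21). □

The next proposition is an isolation argument of a standard kind. It shows that an inverse polynomial value of $\mu$ identifies the solution.

**Proposition 6 Identification of the Optimal Basis** *Under (A1)–(A3), with probability $1-O(1/m)$, problem (1) has a unique solution $v^*$. Its zero residuals form a set $B$ of $n$ linearly independent rows. For every $\mu\le m^{-9}$, the residuals $r$ at any minimizer of $f_\mu$ satisfy*
$$|r_i|\le2m^{-5}\quad(i\in B),\qquad |r_i|\ge m^{-4}/7\quad(i\notin B). \tag{22}$$

**Proof** We work on the event that all weights lie in $[\frac12,\frac32]$. Almost surely, at every $v$ the rows with zero residual are linearly independent, since otherwise $\xi$ would satisfy one of finitely many nontrivial linear equations. A vertex solution $v^*$ thus has exactly $n$ zero residuals. Let $B$ index them, and let $r^*=b-Av^*$.

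The corresponding dual solution has $u_i^*=w_i\,\mathrm{sign}(r_i^*)$ outside $B$, and $u_B^*$ is determined by $A'u^*=0$. For each choice of $B$ and signs, the vector $u_B^*$ so defined does not involve $w_B$. Hence almost surely $|u_i^*|<w_i$ on $B$, which makes $v^*$ unique.

We next show that, with probability $1-O(1/m)$,
$$|r_i^*|\ge m^{-3}\quad(i\notin B),\qquad w_i-|u_i^*|\ge m^{-3}\quad(i\in B). \tag{23}$$
Fix all data except $\xi_i$. A unique solution with $r_i^*>0$ is also the unique minimizer of the convex function obtained by replacing term $i$ of (1) by $-w_iA_iv$. That function does not involve $\xi_i$. So $0<r_i^*<m^{-3}$ confines $\xi_i$ to an interval of length $m^{-3}$. Negative residuals are treated in the same way.

Now fix all data except $w_i$. A unique solution with $r_i^*=0$ is the unique minimizer of the other terms on the hyperplane $A_iv=b_i$. Neither that point nor $u_i^*$ depends on $w_i$. So failure of the second inequality in (23) confines $w_i$ to an interval of length $m^{-3}$. Altogether, (23) fails with probability at most $m\cdot m^{-3}(2\kappa+1/\theta)=O(1/m)$.

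At a minimizer of $f_\mu$, the vector $u$ with $u_i=w_i\psi_\mu(r_i)$ is feasible for (2). Since $A'u=A'u^*=0$, the last formula in (5) gives
$$\sum_i\big(w_i|r_i|-u_i^*r_i\big)+\sum_i\big(w_i|r_i^*|-u_ir_i^*\big)=\sum_i\big(w_i|r_i|-u_ir_i\big)\le\tfrac32m\mu .$$
Every term on the left is nonnegative. For $i\in B$, the first sum and (23) give $|r_i|\le\frac32m^4\mu$. For $i\notin B$, the second sum gives $1-|\psi_\mu(r_i)|\le3m^4\mu$. By (5), this forces either $|r_i|>\ell/2$ or $\mu+|r_i|\ge m^{-4}/6$. Both parts of (22) follow. □

**Proof of Theorem 2** Assume the conclusions of Propositions 5 and 6. We show by induction that every execution of step (II) ends with $\|v-v(\mu)\|\le m^{-11}$.

Let $\bar v$ be the point at which step (I) is executed. We first check that
$$\|A\bar v\|_\infty\le\ell/4,\qquad |r_i(\mu)-\bar r_i|\le\bar d_i/4\quad\text{for all } i. \tag{24}$$
At the first stage, $A\bar v=AA'\xi$ and $\bar d_i\ge\ell$, so (24) follows from (10) and Proposition 5. At later stages, the induction hypothesis and Proposition 5 give the first inequality, as well as $|r_i(\mu)-\bar r_i|\le d_\mu(r_i(\mu))/25$. Since $d_\mu$ is 1-Lipschitz, the second inequality follows.

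By (24), $\tilde\psi_i$ agrees with $\psi_\mu$ at $r_i(\mu)$. Hence $v(\mu)$ is a fixed point of (6). Each update multiplies the error $v-v(\mu)$ by $I-\frac12H^{-1}\bar H$, where
$$\bar H=\sum_iw_i\bar\omega_iA_i'A_i$$
and $\bar\omega_i$ is an average slope of $\tilde\psi_i$.

On the trust interval, $d_\mu(r)$ lies between $\frac34\bar d_i$ and $\frac54\bar d_i$. If $|\bar r_i|>2\ell$, the interval misses the band. Thus $0\le\bar\omega_i\le2\omega_i$ for all $i$. If $|\bar r_i|\le\ell/2$, the interval lies inside the band, and $\bar\omega_i\ge\omega_i/2$.

Let $H_1$ be the part of $H$ contributed by the rows with $|\bar r_i|\le\ell/2$. Let $\omega_*$ be the value that $\omega_i$ takes when $|\bar r_i|=\ell/2$. By (10) and (24),
$$H_1\succeq\frac{\omega_*\ell}{16\kappa}I,\qquad H-H_1\preceq24\kappa\ell\,\omega_*I\preceq384\kappa^2H_1 .$$
Therefore $cH\preceq\bar H\preceq2H$, and each update contracts the error by the factor $1-c/2$ in the norm defined by $H$. The condition number of $H$ is at most $Cm^{20}$, and the initial error is at most $\sqrt m$. So $\lceil C_0\log m\rceil$ updates complete the induction.

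At the last stage $\mu\le m^{-9}$, and the computed residuals are within $m^{-11}$ of those in (22). Step (IV) therefore selects the optimal set $B$ and returns $(v^*,u^*)$. There are $O(\log^{3/2}m)$ stages, each with one matrix and $O(\log m)$ solves. □

## 5. Kernel Approximation and Network Problems

We first consider the kernel approximation problem of Mangasarian (2006, Section 4), with weighted terms and a rectangular kernel matrix $K\in R^{m\times k}$:
$$\min_{(v,\gamma)\in R^{k+1}}\ \nu\sum_{i=1}^mw_i\,|K_iv+\gamma-b_i|+\sum_{j=1}^kw_{m+j}\,|v_j|. \tag{25}$$
Without the second sum, this is (1) with $A=[K\ \ e]$, and Theorem 2 applies for arbitrary true coefficients. The second sum can be included when the true coefficients are themselves random.

**Proposition 7 Exact 1-Norm Kernel Approximation** *Let $b=Kv^0+e\gamma^0+\xi$. Suppose that the $m+k$ variables $\xi_i$ and $v_j^0/\nu$ satisfy the noise conditions in (A1), and that the weights satisfy (A2) independently of them. Suppose also that*
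$$A=\begin{pmatrix}K&e\\ I/\nu&0\end{pmatrix}$$
*satisfies (A3), with $m+k$ in place of $m$. Then, with probability $1-O(1/m)$, Algorithm 1 solves (25) exactly with $O(\log^{5/2}(m+k))$ linear solves.*

**Proof** After division by $\nu$, problem (25) is (1) with right side $(b,0)=A(v^0,\gamma^0)+(\xi,-v^0/\nu)$. The residuals generated by the algorithm do not depend on the first summand, so its dependence on the noise is immaterial. Theorem 2 applies. □

The kernel need not be symmetric or positive definite. The leverage condition does require many more function values than kernel functions, and a mild penalty. It is not a condition for the regime in which the penalty suppresses most kernel functions.

For the second application, let $A$ be the edge-vertex incidence matrix of a connected graph with $m$ edges, with one column deleted. Then (2) asks for a circulation of maximum profit with flows in $[-w_i,w_i]$. The leverage of an edge is its effective resistance. Condition (A3) can be met, for example, by expanders of degree at least a large constant times $\log^2m$. It can also be met by any connected graph once each edge is replaced by that many parallel copies.

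**Proposition 8 Exact Circulations in Polylogarithmic Depth** *Suppose that the profits $b=\xi$ satisfy (A1), the capacities satisfy (A2), and the largest effective resistance $\tau$ of an edge satisfies (A3). Then, with high probability, an exactly optimal circulation can be computed with $m\log^{O(1)}m$ arithmetic operations and parallel depth $\log^{O(1)}m$.*

**Proof** The matrices $A'A$ and $H$ are weighted graph Laplacians with one row and column deleted, and their condition numbers are polynomial in $m$. The randomized solver of Peng and Spielman (2014) solves such a system to relative error $m^{-2}$, in the norm defined by the matrix, within the stated work and depth.

This accuracy suffices. The exact update in (6) has $H$-norm at most that of the current error, so the contraction factor changes by at most $m^{-2}$. The starting residuals change by $O(1/m)$ with high probability. This preserves (24), because the proof of Proposition 5 gives $\|Av(\ell)\|_\infty\le\ell/16+m^{-15}$. Finally, $B$ is a spanning tree, so both systems in step (IV) are solved exactly by parallel summation over the tree. □

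For comparison, the algorithm of Chen et al. (2022) handles all instances with polynomially bounded integer data in sequential time $m^{1+o(1)}$. It does not provide polylogarithmic depth.

## 6. Conclusion and Outlook

For every matrix of low leverage, symmetric noise in the function values and a small Gaussian perturbation of the weights reduce the exact 1-norm fit to $O(\log^{5/2}m)$ linear solves, with high probability. The gain over square-root bounds comes from cancellation among the residual signs along the path. It needs no randomness in the matrix entries, so it is available for sparse, kernel and network matrices.

The proof has three limits. It uses the perturbed weights to give the optimality equation (14) a density, so exactly equal weights are not covered. It uses symmetry of both the noise and the loss to center the signs, so skewed noise and the hinge loss of classification are not covered. It uses low leverage to control the coupling between signs, and says nothing about matrices with rows of high leverage. Whether a polylogarithmic bound survives the removal of any of these assumptions is left open. The constants have not been optimized, and the algorithm has not been tested numerically.
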